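# Lower Bounds for Linear and Semidefinite Relaxations of Dense Maxcut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandez de la Vega and Kenyon-Mathieu showed that, on graphs of density at least $d$, a number of lift-and-project rounds depending only on $\epsilon$ and $d$ brings the integrality gap of Maxcut down to $1+\epsilon$. For $d\le 1/2$ and $\epsilon$ below an absolute constant, we prove that this number is $\Theta(1/(\epsilon^2d))$ for the Lovász-Schrijver, Sherali-Adams and Lasserre hierarchies alike. In the same range, we prove that every linear or semidefinite formulation with gap $1+\epsilon$ on all sufficiently large graphs of density at least $d$ has size $\exp(\Omega(1/(\epsilon^2d)))$. For fixed $d$, this exponent is optimal. The lower bounds are unconditional and hold for simple unweighted graphs.

## 1 Introduction

A hierarchy of relaxations trades size for accuracy: each round enlarges the program and may shrink its integrality gap. When the gap tends to 1, the rate of convergence determines the cost of the resulting approximation scheme. This paper determines that rate for Maxcut on dense graphs.

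Fernandez de la Vega and Kenyon-Mathieu [8] proved that the linear programming gap of Maxcut stays close to 2 after any fixed number of Sherali-Adams rounds. The number of rounds needed to move away from 2 on general graphs is now known to be a power of the number of vertices [7, 14]. They also proved a positive result: on graphs of density at least $d$, the gap is at most $1+\epsilon$ after $O(\log^2(1/\epsilon)/(\epsilon d)^4)$ Lovász-Schrijver rounds. Their argument rests on the sampling theorem of [1].

The positive result has since been improved. Correlation rounding [2, 20] shows that $O(1/\epsilon^2)$ Sherali-Adams rounds suffice for fixed $d$ [26], and it extends to lower densities [18]. Recently, the sample size in [1] was also reduced to $O(1/\epsilon^2)$ for Maxcut [3, 4].

Lower bounds have not kept up. Diluting a sparse gap instance in a dense graph shows that $\Omega(1/(\epsilon d))$ Lasserre rounds are needed, and we know of no better earlier bound for that hierarchy. The lower bound for the Sherrington-Kirkpatrick model [10] has the right scale of error, but it reaches only a small power of $1/\epsilon$ in the degree. Jain, Koehler and Risteski [15] showed that the covariance estimate behind correlation rounding is tight, which limits that analysis but does not itself give a gap instance. Golowich [12] obtained a nearly quadratic dependence on $1/\epsilon$ for free games, with a growing alphabet and under the exponential time hypothesis.

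Could semidefinite constraints, or an altogether different program, converge faster on dense graphs?

Our first result rules out the standard hierarchies. For every $r\ge1$ and $d\le1/2$, we construct graphs of density at least $d$ on which $r$ rounds of the Lasserre hierarchy leave a gap of
$$1+\Omega\big(\min\{1,1/\sqrt{rd}\}\big).$$
The same bound follows for Sherali-Adams, for Lovász-Schrijver, and for the program that contains every valid inequality on $r$ vertices.

The construction starts from a sparse quadratic form with a constant gap. We cut its variables into blocks of size $\Delta$ and attach to each block a random sign matrix, which embeds $\ell_2$ into $\ell_1$ almost isometrically [9]. This multiplies the degrees by $\Delta$ and the gap by $\sqrt\Delta$, while the number of variables grows only by a constant factor. Such embeddings have been used in hardness reductions before [5, 21].

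The difficulty is to carry the fractional solution through this construction. Each new variable should be the sign of a linear form in $\Delta$ old variables. The usual method [24] substitutes a polynomial for each new variable, and so divides the number of rounds by the degree of that polynomial. This would lose the quadratic dependence on $1/\epsilon$. We prove that linearly many such variables can be added with only a *constant* factor loss in the number of rounds. We use random signs whose means are sines of the linear forms. The resulting functional is positive up to an exponentially small error, which we absorb into the slack of the uniform distribution. The idea of paying for a perturbation with slack comes from [8].

Our second result applies to all formulations. For $d\le 1/2$, small $\epsilon$ and enough vertices, every linear or semidefinite formulation with gap $1+\epsilon$ at density $d$ has size $\exp(\Omega(1/(\epsilon^2d)))$. Exponential lower bounds for approximate semidefinite formulations of sparse constraint satisfaction problems were proved by Kothari and Lin [16] and by Pelleriti and Pokutta [19]. We use the theorem of [19] as a starting point. What makes this possible is that the new variables in our construction do not depend on the instance.

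Finally, we give the upper bounds, which follow from known methods. The first result is tight up to a constant factor in both $\epsilon$ and $d$, already for Lovász-Schrijver. The exponent in the second is tight for fixed $d$.

## 2 From sparse quadratic forms to dense graphs

The density of a graph $G$ on $N$ vertices is $|E(G)|/\binom N2$. We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The letters $c,C$, with or without indices, denote positive absolute constants.

Fix $\beta=1/400$ and $\omega=\beta^2/40$, and let $R$ be the least odd integer with $R\ge\omega^{-4}$. Let $\varphi(t)$ be the expected value of the majority of $R$ independent random signs, each of mean $\sin(\omega t)$. This function is our substitute for the sign function. It is applied to vectors coordinatewise.

**Lemma 2.1.** *There are absolute constants $K,\Delta_0$ such that for every $\Delta\ge\Delta_0$ some matrix $\Gamma\in\{\pm1\}^{K\Delta\times\Delta}$ has the following properties. Put $\kappa=\sqrt{2/\pi}\,K\sqrt\Delta$. For all $x\in\{\pm1\}^\Delta$ and $w\in[-1,1]^\Delta$,*

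*(a)* $\|\Gamma\|\le C\sqrt\Delta$;

*(b)* $\|\Gamma(x+\beta w)\|_1\le\kappa(\Delta+\beta\langle x,w\rangle+\beta^2\Delta)$;

*(c)* $\|\Gamma^T\varphi(\Gamma x/\sqrt\Delta)-\kappa x\|_1\le\kappa\beta^2\Delta/2$.

*Proof.* See Appendix A.

Let $n=b\Delta$, where $b$ is a positive integer. Let $\Phi$ be the $Kn\times n$ block diagonal matrix with $b$ copies of $\Gamma$. For $x\in\{\pm1\}^n$, put
$$e(x)=\Phi^T\varphi(\Phi x/\sqrt\Delta)-\kappa x.$$
Each coordinate $e_i(x)$ depends only on the block of $x$ containing $i$. By (c), the $\ell_1$ norm of $e(x)$ on each block is at most $\kappa\beta^2\Delta/2$.

Let $J$ be the disjoint union of the columns and the rows of $\Phi$. We write vectors indexed by $J$ as $z=(x,y)$, with $x\in\mathbf R^n$ and $y\in\mathbf R^{Kn}$. A matrix $Y$ indexed by $J$ has corresponding blocks $Y^{xx}$, $Y^{yx}$, and so on.

**Definition 1.** *A symmetric matrix $Y$ indexed by $J$, with unit diagonal and entries in $[-1,1]$, is* faithful *if there are numbers $\delta_1,\dots,\delta_n$ such that*
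$$\sum_i\delta_i\le\kappa\beta^2n,\qquad \big|(\Phi^TY^{yx}-\kappa Y^{xx})_{iv}\big|\le\delta_i\quad(1\le i,v\le n).$$

Intuitively, $Y$ behaves like the second moment matrix of a pair $(x,y)$ in which $y$ has mean $\varphi(\Phi x/\sqrt\Delta)$.

Let $p=2|J|=2(K+1)n$. In a set of $N$ vertices, fix $p$ disjoint classes $V_{u,s}$, for $u\in J$ and $s=\pm1$, each of size $\ell=\lfloor N/p\rfloor$. The remaining vertices will be isolated. For a graph $G$ on these vertices, define $\mathrm{val}_G(Y)$ by letting each edge between $V_{u,s}$ and $V_{u',s'}$ contribute $(1-ss'Y_{uu'})/2$.

For $z\in\{\pm1\}^J$, let $\zeta(z)\in\{\pm1\}^N$ be the cut that puts $V_{u,s}$ on side $sz_u$ and the remaining vertices on side $+1$. This cut has exactly $\mathrm{val}_G(zz^T)$ edges.

Call an $n\times n$ matrix $B$ *admissible* if it is symmetric, has zero diagonal, and satisfies $\sum_v|B_{iv}|\le1$ for all $i$. Let $\mathrm{opt}(B)$ be the maximum of $x^TBx$ over $\{\pm1\}^n$. The following proposition is used in both lower bounds.

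**Proposition 2.1.** *Let $0<d\le1/2$, $b\ge1/d$, $\Delta\ge\Delta_0$ and $N\ge C_0n^4$. For every admissible $B$ there is a simple graph $G$ on these $N$ vertices, of density at least $d$, with the following property. If $Y$ is faithful and $\langle B,Y^{xx}\rangle\ge\mathrm{opt}(B)+n/40$, then*
$$\mathrm{val}_G(Y)\ge\Big(1+\frac{c_0}{db\sqrt\Delta}\Big)\,\mathrm{maxcut}(G).$$

*Proof.* We first replace $B$ by a bilinear form, then turn that form into nonnegative weights, and finally sample a graph from the weights.

**1.** Let $M=I+\beta B$ and $A=\Phi M$. Apply Lemma 2.1(b) to each block, with $w=Bx$. Since a bilinear form on a product of cubes is maximized at a vertex,
$$\max_{(x,y)\in[-1,1]^J}y^TAx=\max_{x\in\{\pm1\}^n}\|Ax\|_1\le\kappa\big(n+\beta\,\mathrm{opt}(B)+\beta^2n\big).\tag{2.1}$$
Every row of $M$ has absolute sum at most $1+\beta$. Hence, for faithful $Y$,
$$\langle A,Y^{yx}\rangle=\langle M,\Phi^TY^{yx}\rangle\ge\kappa\big(n+\beta\langle B,Y^{xx}\rangle-2\beta^2n\big).\tag{2.2}$$

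**2.** Let $\hat A$ be the symmetric matrix on $J$ with blocks $\hat A^{yx}=A$, $\hat A^{xy}=A^T$ and zero elsewhere. Thus $z^T\hat Az=2y^TAx$.

For each block $t$ of $\Phi$, define a nonnegative vector $h_t$ on $J$. On rows of $\Phi$, it is the indicator of block $t$. On a column $v$, it equals $\sum_i|M_{iv}|$, where $i$ ranges over the columns of block $t$. Let
$$H=\sum_th_th_t^T.$$
This matrix is positive semidefinite. If row $j$ lies in block $t$, then $|A_{jv}|\le h_t(j)h_t(v)$, so $|\hat A|\le H$ entrywise. Since $\sum_th_t(u)\le1+\beta$ for every $u$, the entries of $H$ are at most 2. The coordinates of each $h_t$ sum to at most $(K+2)\Delta$, so the average entry of $H$ is at most $4/b\le4d$.

Define a weight for each pair of classes by
$$W_{(u,s),(u',s')}=\frac{4d}3+\frac{H_{uu'}-ss'\hat A_{uu'}}{12}.$$
These weights lie in $[4d/3,1]$, and their average is at most $5d/3$.

Any vector $\eta\in[-1,1]^p$ can be written as $\eta_{u,s}=\mu_u+sz_u$, with $z=(x,y)\in[-1,1]^J$. Summing over $s$ and $s'$ gives
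$$\eta^TW\eta=\frac{16d}3\Big(\sum_u\mu_u\Big)^2+\frac13\mu^TH\mu-\frac23y^TAx\ \ge\ -\frac23y^TAx.\tag{2.3}$$
Similarly,
$$\sum_{u,s,u',s'}W_{(u,s),(u',s')}\,ss'\,Y_{uu'}=-\frac23\langle A,Y^{yx}\rangle.\tag{2.4}$$

**3.** Join each pair of distinct vertices in the classes independently, with probability equal to the weight of their classes. Let $Z$ be the adjacency matrix of these $p\ell$ vertices minus the matrix obtained by expanding each entry of $W$ into an $\ell\times\ell$ block. With positive probability, $\|Z\|\le C\sqrt N$ [25, Section 4.4]. Fix such a graph $G=(V,E)$. Since $N\ge C_0n^4$ and $n\ge1/d$, for large enough $C_0$ we have
$$dN^2/2\le|E|\le dp^2\ell^2.$$
In particular, $G$ has density at least $d$.

The number of edges in a cut $\zeta$ is $|E|/2$ minus one quarter of the adjacency form at $\zeta$. Apply (2.3) to the vector of averages of $\zeta$ over the classes, and then apply (2.1). This gives
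$$\mathrm{maxcut}(G)\le\frac{|E|}2+\frac{\kappa\ell^2}6\big(n+\beta\,\mathrm{opt}(B)+\beta^2n\big)+CN^{3/2}.$$
The entries of $Z$ between two classes have a sum of absolute value at most $\ell\|Z\|$. So (2.4) and (2.2) give
$$\mathrm{val}_G(Y)\ge\frac{|E|}2+\frac{\kappa\ell^2}6\big(n+\beta\langle B,Y^{xx}\rangle-2\beta^2n\big)-CpN^{3/2}.$$
For large enough $C_0$, each of the two error terms is at most $\kappa\ell^2\beta^2n/6$. Subtracting, and using $1/40=10\beta$, we obtain
$$\mathrm{val}_G(Y)-\mathrm{maxcut}(G)\ge\frac56\,\kappa\ell^2\beta^2n.$$
Divide by $\mathrm{maxcut}(G)\le dp^2\ell^2$. Since $p=2(K+1)n$, $n=b\Delta$ and $\kappa=\sqrt{2/\pi}K\sqrt\Delta$, the quotient is at least $c_0/(db\sqrt\Delta)$. This proves Proposition 2.1. ∎

Our admissible matrices come from systems of $m$ parity equations $\xi_u\xi_v\xi_w=\rho_e$, each on three distinct variables with values in $\{\pm1\}$. We call $(u,v,w)$ the *scope* of equation $e$. Let $\mathrm{sat}_\rho(\xi)$ be the number of equations satisfied by $\xi$. The next lemma is a form of the gadget of [23].

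**Lemma 2.2.** *Fix $m$ scopes and $n\ge12m$. There is a map $\xi\mapsto x(\xi)\in\{\pm1\}^n$, each coordinate of which depends on at most three variables, with the following property. For every $\rho\in\{\pm1\}^m$ there is an admissible $B_\rho$ such that*
$$x(\xi)^TB_\rho\,x(\xi)=2m+2\,\mathrm{sat}_\rho(\xi)\quad\text{for all }\xi,\qquad \mathrm{opt}(B_\rho)=2m+2\max_\xi\mathrm{sat}_\rho(\xi).$$

*Proof.* See Appendix B.

## 3 Lift-and-project with semidefinite constraints

### 3.1 The Lasserre method

**Pseudo-expectations.** A *pseudo-expectation of level $r$* is a linear functional $\tilde E$ on the real functions on a cube $\{\pm1\}^n$ such that $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $\deg f\le r$. Write $x_T=\prod_{i\in T}x_i$. We use three standard facts.

- **(P1)** If $|T|\le2r$, then $|\tilde Ex_T|\le1$. To see this, split $T$ into two parts $T',T''$ of size at most $r$ and expand $(x_{T'}\pm x_{T''})^2$. The values $\tilde Ex_T$ for $|T|>2r$ are unconstrained and may be set to zero.
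- **(P2)** If $f\ge0$ depends on at most $r$ variables, then $\tilde Ef\ge0$, because $f$ is the square of a function of those variables.
- **(P3)** If each coordinate of a map $F$ between cubes has degree at most $a$, then $f\mapsto\tilde E(f\circ F)$ is a pseudo-expectation of level $\lfloor r/a\rfloor$.

**Relaxations.** The level $r$ Lasserre relaxation of Maxcut maximizes $\sum_{ij\in E}\tilde E(1-\zeta_i\zeta_j)/2$ over pseudo-expectations of level $r$. Its gap on $G$ is this maximum divided by $\mathrm{maxcut}(G)$.

The linear hierarchies of [8] start from the polytope $P$ defined by
$$0\le X_{ij}\le1,\qquad X_{ij}\le X_{ik}+X_{kj},\qquad X_{ij}+X_{ik}+X_{kj}\le2.$$
Each constraint produced by $r$ Sherali-Adams rounds is the linearization of a nonnegative function of at most $2r+3$ vertices. By (P2), a pseudo-expectation of level $2r+3$ satisfies all these constraints. It also satisfies every valid cut inequality on $r$ vertices. Finally, $r$ Sherali-Adams rounds are at least as strong as $r$ Lovász-Schrijver rounds [17].

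### 3.2 Lower bound theorem

**Theorem 3.1.** *Let $r\ge1$, $0<d\le1/2$ and $N\ge C(r+1/d)^4$. There is a simple graph on $N$ vertices, of density at least $d$, on which the level $r$ Lasserre relaxation has gap at least*
$$1+c\min\{1,(rd)^{-1/2}\}.$$
*The same holds for $r$ rounds of Sherali-Adams or Lovász-Schrijver applied to $P$, and for the program obtained by adding to $P$ all valid inequalities on $r$ vertices.*

The main step is to add new variables to a pseudo-expectation without a large loss in its level.

**Proposition 3.1.** *Let $\tilde E$ be a pseudo-expectation of level $D$ on $\{\pm1\}^n$ that vanishes on monomials of degree above $2D$. Let $a_1,\dots,a_{n'}\in\mathbf R^n$, and suppose that every signed sum of at most $k$ of these vectors, with distinct indices, has $\ell_1$ norm at most $a$.*

*Given $x$, let $g_1,\dots,g_{n'}$ be independent signs with means $\sin\langle a_j,x\rangle$. For a function $f$ on $\{\pm1\}^{n+n'}$, put*
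$$L(f)=\tilde E_x\,\mathbf E[f(x,g)\mid x],$$
*and let $U(f)$ be the uniform average of $f$. Then $(L+\tau U)/(1+\tau)$ is a pseudo-expectation of level $k$, where*
$$\tau=2^{1-D}\,4^k\,e^{4a}\sum_{i\le k}\binom{n+n'}i.$$

*Proof.* Let $f=\sum_{T,S}\hat f(T,S)\,x_Tg_S$ have degree at most $k$. We must show that $L(f^2)\ge-\tau U(f^2)$. We write $\mathbf E[f^2\mid x]$ as a sum of squares, show that the functions being squared have very little weight in high degree, and then truncate them.

**1.** Put $\theta_j=\langle a_j,x\rangle$. Given $x$, we can write
$$g_j=\sin\theta_j+\gamma_j\cos\theta_j,$$
where the $\gamma_j$ are independent with mean 0 and variance 1. If $\cos\theta_j=0$, take for $\gamma_j$ a fresh uniform sign. Expanding gives $f=\sum_{S'}Q_{S'}(x)\prod_{j\in S'}\gamma_j$, where
$$Q_{S'}=\sum_T\sum_{S\supseteq S'}\hat f(T,S)\,x_T\prod_{j\in S'}\cos\theta_j\prod_{j\in S\setminus S'}\sin\theta_j.$$
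The products of the $\gamma_j$ are orthonormal, so
$$\mathbf E[f^2\mid x]=\sum_{S'}Q_{S'}(x)^2.$$

**2.** For a complex function $Q=\sum_T\hat Q(T)x_T$, let
$$\|Q\|_*=\sum_T2^{|T|}|\hat Q(T)|.$$
This norm is submultiplicative. For $w\in\mathbf R^n$ we have $e^{\mathrm i\langle w,x\rangle}=\prod_v(\cos w_v+\mathrm ix_v\sin w_v)$, and therefore
$$\|e^{\mathrm i\langle w,x\rangle}\|_*\le\prod_v(1+2|w_v|)\le e^{2\|w\|_1}.$$

Now take a product of sines and cosines of the $\theta_j$, with one factor for each $j\in S$ and $|S|\le k$. It is a combination of $2^{|S|}$ exponentials $e^{\mathrm i\langle w,x\rangle}$, with coefficients of modulus $2^{-|S|}$. Each $w$ is a signed sum of the $a_j$, $j\in S$. So the product has norm at most $e^{2a}$.

Each pair $(T,S)$ contributes to $2^{|S|}$ of the functions $Q_{S'}$, and $|T|+|S|\le k$. Hence
$$\sum_{S'}\|Q_{S'}\|_*\le2^ke^{2a}\sum_{T,S}|\hat f(T,S)|.\tag{3.1}$$

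**3.** Write a real function $Q$ as $Q'+Q''$, where $Q'$ is its part of degree at most $D$. Then $\tilde E(Q')^2\ge0$, and
$$Q^2-(Q')^2=Q''(Q+Q').$$
The absolute values of the coefficients of $Q''$ sum to at most $2^{-D}\|Q\|_*$. Those of $Q+Q'$ sum to at most $2\|Q\|_*$. By (P1), $\tilde E$ is at most 1 in absolute value on every monomial. Thus
$$\tilde EQ^2\ge-2^{1-D}\|Q\|_*^2.$$
Summing over $S'$ and using (3.1),
$$L(f^2)\ge-2^{1-D}4^ke^{4a}\Big(\sum_{T,S}|\hat f(T,S)|\Big)^2\ge-\tau U(f^2).$$
The last step uses the Cauchy-Schwarz inequality and $U(f^2)=\sum\hat f(T,S)^2$. This proves Proposition 3.1. ∎

We also need the linear lower bound for parity equations.

**Lemma 3.1** (Grigoriev [13], Schoenebeck [22]). *There are an integer $L_0$ and a constant $\alpha_0>0$ such that, for every large $\nu$, some system of $m=L_0\nu$ parity equations on triples of $\nu$ variables has the following properties. No assignment satisfies more than $0.6m$ equations. Some pseudo-expectation of level at least $\alpha_0\nu$ gives $\mathrm{sat}_\rho$ the value $m$.*

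*Proof (of Theorem 3.1).* Let $n=b\Delta$ be large. We fix $b$ and $\Delta$ at the end of the proof.

Take a system from Lemma 3.1 with $n/24\le m\le n/12$, and let $B=B_\rho$. By Lemma 2.2 and (P3), there is a pseudo-expectation $\tilde E$ on $\{\pm1\}^n$ of level $D=\lfloor\alpha n\rfloor$, for an absolute constant $0<\alpha\le1$, such that
$$\tilde E\,x^TBx=4m,\qquad\mathrm{opt}(B)\le3.2m.$$
Set $\tilde E$ to zero on monomials of degree above $2D$. We will take $b\ge4/\alpha$, so that $D\ge\Delta+1$.

Apply Proposition 3.1 to $R$ copies of each row of $\omega\Phi/\sqrt\Delta$, so that $n'=RKn$. By Lemma 2.1(a), the matrix with these rows has operator norm at most an absolute constant $C_1$. A signed sum of at most $k$ of its rows therefore has Euclidean norm at most $C_1\sqrt k$. So we may take $a=C_1\sqrt{nk}$. For $k=\lfloor\lambda n\rfloor$ with $0<\lambda<1/2$,
$$\ln\tau\le-\alpha n\ln2+O\big(\sqrt\lambda+\lambda\ln(1/\lambda)\big)n+O(1).$$
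Choose $\lambda$ to be a small enough absolute constant. Then $\tau\le\beta^2/2$ for large $n$.

Let $y_j$ be the majority of the $R$ new signs belonging to row $j$. By (P3), we obtain a pseudo-expectation on $z=(x,y)$ of level at least $c_1n$. Composing with $\zeta(z)$ gives a pseudo-expectation of the same level on the cuts of the graph $G$ of Proposition 2.1. Its objective value is $\mathrm{val}_G(Y)$, where $Y$ is the matrix of pseudo-expectations of the products $z_uz_{u'}$. By construction,
$$Y^{xx}=\frac{\tilde E\,xx^T+\tau I}{1+\tau},\qquad Y^{yx}=\frac{\tilde E\,\varphi(\Phi x/\sqrt\Delta)\,x^T}{1+\tau}.$$

We check that $Y$ is faithful. It has unit diagonal, and its entries lie in $[-1,1]$ by (P1). Moreover,
$$(\Phi^TY^{yx}-\kappa Y^{xx})_{iv}=\frac{\tilde E[e_i(x)x_v]-\tau\kappa I_{iv}}{1+\tau}.$$
The functions $|e_i|\pm e_ix_v$ are nonnegative and depend on at most $\Delta+1$ variables. By (P2), we may take $\delta_i=\tilde E|e_i|+\tau\kappa$. Applying (P2) and Lemma 2.1(c) to each block gives
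$$\sum_i\delta_i\le\kappa\beta^2n/2+\tau\kappa n\le\kappa\beta^2n.$$
We also have
$$\langle B,Y^{xx}\rangle=\frac{4m}{1+\tau}\ge3.8m\ge\mathrm{opt}(B)+\frac n{40}.$$
By Proposition 2.1, the gap at level $\lfloor c_1n\rfloor$ is at least $1+c_0/(db\sqrt\Delta)$.

It remains to choose the parameters. Take
$$b=\Big\lceil\frac4{\alpha d}\Big\rceil,\qquad\Delta=\max\Big\{\Delta_1,\Big\lceil\frac r{c_1b}\Big\rceil\Big\},$$
where $\Delta_1\ge\Delta_0$ is an absolute constant that makes $n$ large enough. Then $c_1n\ge r$, $db=O(1)$, $\Delta=O(1+rd)$ and $n=O(r+1/d)$. This gives the claim for Lasserre. The other claims follow by replacing $r$ with $2r+3$, as explained in Section 3.1. ∎

## 4 Arbitrary linear and semidefinite formulations

We use the standard model of [6, 19]. A *formulation* of a maximization problem consists of three objects:

- a set $\mathcal S$ defined by affine equations and one linear matrix inequality;
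- a point $\pi_\zeta\in\mathcal S$ for each feasible solution $\zeta$, independent of the instance;
- for each instance $G$, an affine function $L_G$ such that $L_G(\pi_\zeta)$ is the objective value of $\zeta$ on $G$.

The *size* of the formulation is the order of the matrix inequality. Equations are not counted. A linear program is the case of a diagonal matrix, and its size is its number of inequalities. A formulation of Maxcut has gap at most $1+\epsilon$ on $G$ if $L_G\le(1+\epsilon)\,\mathrm{maxcut}(G)$ throughout $\mathcal S$.

**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $0<d\le1/2$ and $N\ge C(\epsilon^2d)^{-4}$. Every linear or semidefinite formulation of Maxcut with gap at most $1+\epsilon$ on all simple $N$-vertex graphs of density at least $d$ has size at least $\exp(c/(\epsilon^2d))$.*

The proof uses the following result, which is Main Theorem 3(i) of [19] with guarantees $(0.9,0.6)$.

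**Lemma 4.1** (Pelleriti and Pokutta [19]). *There is an integer $L_1$ such that, for every large $\nu$, some list of $m=L_1\nu$ scopes on $3\nu$ variables has the following property. Consider the problem of maximizing $\mathrm{sat}_\rho(\xi)$, whose instances are the right-hand sides $\rho$. Suppose a formulation has value at most $0.9m$ on every instance of optimum at most $0.6m$. Then its size is at least $\exp(c_2m)$.*

*Proof (of Theorem 4.1).* Take $b=\lceil1/d\rceil$ and $\Delta=\lfloor(c_0/(2\epsilon))^2\rfloor$. Then $n=b\Delta=\Theta(1/(\epsilon^2d))$ and $c_0/(db\sqrt\Delta)>\epsilon$. For small $\epsilon_0$, both $\Delta$ and $n$ are as large as we need.

Take the scopes of Lemma 4.1 with $n/24\le m\le n/12$. For each $\rho$, let $G_\rho$ be the graph that Proposition 2.1 associates with $B_\rho$. All these graphs use the same matrix $\Phi$ and the same vertex classes.

Given a formulation of Maxcut as in the theorem, we build one for the parity problem. Its variables are $(\pi,Y,\delta)$, and its constraints are:

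- $\pi\in\mathcal S$;
- $(Y,\delta)$ satisfies Definition 1;
- $L_{G_\rho}(\pi)=\mathrm{val}_{G_\rho}(Y)$ for every $\rho$.

The last constraints are equations, so the size increases by only $O(n^2)$. The objective function for $\rho$ is
$$\tfrac12\langle B_\rho,Y^{xx}\rangle-m.$$

To represent an assignment $\xi$, put $x=x(\xi)$. Draw $y$ with independent sign coordinates and mean $\varphi(\Phi x/\sqrt\Delta)$, and let $z=(x,y)$. Take
$$\pi=\mathbf E\,\pi_{\zeta(z)},\qquad Y=\mathbf E\,zz^T,\qquad\delta_i=|e_i(x)|.$$
This point does not depend on $\rho$. We have $\pi\in\mathcal S$ by convexity, and the equations hold by linearity. Since $(\Phi^TY^{yx}-\kappa Y^{xx})_{iv}=e_i(x)x_v$, Lemma 2.1(c) shows that Definition 1 is satisfied. By Lemma 2.2, the objective value at this point is exactly $\mathrm{sat}_\rho(\xi)$.

Suppose that $\rho$ has optimum at most $0.6m$, but some feasible point has objective value above $0.9m$. Then
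$$\langle B_\rho,Y^{xx}\rangle>3.8m\ge\mathrm{opt}(B_\rho)+n/40.$$
Proposition 2.1 gives
$$L_{G_\rho}(\pi)=\mathrm{val}_{G_\rho}(Y)>(1+\epsilon)\,\mathrm{maxcut}(G_\rho),$$
a contradiction. So Lemma 4.1 applies to the new formulation. The original one therefore has size at least $\exp(c_2n/24)-O(n^2)$, which proves the theorem. ∎

## 5 Gap reduction at the same rate

We first match Theorem 3.1. The argument is correlation rounding [2, 18, 20, 26]. We include it to exhibit the dependence on $d$, and to show that it works for the Lovász-Schrijver operator used in [8].

**Proposition 5.1.** *On every graph of density at least $d$, the gap after $r\ge1$ rounds of Lovász-Schrijver applied to $P$ is at most $1+\sqrt{2/(rd)}$.*

*Proof.* We use one property of the operator. Suppose that $X$ survives $t$ rounds and $0<X_e<1$. Then $X$ is a convex combination of two points that survive $t-1$ rounds and have $e$-th coordinate 0 and 1.

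For $X\in P$, put $\mu_1=1$ and $\mu_j=1-2X_{1j}$ for $j\ne1$. For $i\ne j$, put
$$c_{ij}=1-2X_{ij}-\mu_i\mu_j.$$
If $\mu_i=\pm1$, the triangle inequalities force $c_{ij}=0$. Otherwise, split $X$ along $X_{1i}$. Move with probability $\theta=(1+\mu_i)/2$ to the point with $\mu_i=1$, and otherwise to the point with $\mu_i=-1$. Let $\mu_j^+$ and $\mu_j^-$ be the values of $\mu_j$ at these two points. Then
$$\mu_j=\theta\mu_j^++(1-\theta)\mu_j^-,\qquad1-2X_{ij}=\theta\mu_j^+-(1-\theta)\mu_j^-.$$
It follows that $c_{ij}=2\theta(1-\theta)(\mu_j^+-\mu_j^-)$. The expectation of $\mu_j^2$ thus increases by $\theta(1-\theta)(\mu_j^+-\mu_j^-)^2\ge c_{ij}^2$.

Start from an optimal point and repeat this step $r$ times with a uniformly random $i$, staying in place when $\mu_i=\pm1$. The expected objective value does not change. The sum $\sum_j\mu_j^2$ stays in $[0,N]$, and each step increases it in expectation by at least $(2/N)\sum_{i<j}c_{ij}^2$. Hence at some step
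$$\mathbf E\sum_{i<j}c_{ij}^2\le\frac{N^2}{2r}.$$
At that step, choose the sides of the vertices independently, with means $\mu_j$. The pair $ij$ is cut with probability $X_{ij}+c_{ij}/2$. By Cauchy-Schwarz, the value of the relaxation exceeds $\mathrm{maxcut}(G)$ by at most $\frac12\sqrt{|E|N^2/(2r)}$. Finally, use $|E|\ge dN^2/4$ and $\mathrm{maxcut}(G)\ge|E|/2$. ∎

Theorem 3.1, Proposition 5.1 and the comparisons of Section 3.1 together give the following.

**Theorem 5.1.** *Let $0<d\le1/2$, and let $\epsilon>0$ be below an absolute constant. For each of the Lovász-Schrijver, Sherali-Adams and Lasserre hierarchies, the least number of rounds giving gap at most $1+\epsilon$ on all graphs of density at least $d$ is $\Theta(1/(\epsilon^2d))$.*

To match Theorem 4.1 for fixed $d$, we combine the averaging argument of [8] with the recent sampling bound.

**Proposition 5.2.** *For $0<\epsilon,d<1$, some linear program of size $N^2\exp(O(1/(\epsilon d)^2))$ has gap at most $1+\epsilon$ on all $N$-vertex graphs of density at least $d$. Its projection onto the variables $X_{ij}$ is defined by valid inequalities on $O(1/(\epsilon d)^2)$ vertices each.*

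*Proof.* Let $\delta=c\epsilon d$. By [3, Corollary 5.4], there is a $q=\Theta(\delta^{-2})$ with the following property. We may assume $q<N$, since otherwise the cut polytope itself will do. Let $S$ contain each vertex independently with probability $q/N$. Put $T=S$ if $|S|\le4q$, and $T=\emptyset$ otherwise. Then $(N/q)^2\mathrm{maxcut}(G[T])$ is within $\delta N^2$ of $\mathrm{maxcut}(G)$ with probability at least $3/4$.

Since $\Pr(T\ne S)\le1/4$, the variable $(N/q)^2\mathrm{maxcut}(G[S])$ has a median at most $\mathrm{maxcut}(G)+\delta N^2$. Adding a vertex to $S$ changes $\mathrm{maxcut}(G[S])$ by at most $|S|$. By the Efron-Stein inequality, the variable has variance at most $2N^4/q$. Therefore
$$(N/q)^2\,\mathbf E\,\mathrm{maxcut}(G[T])\le\mathrm{maxcut}(G)+O(\delta)N^2.$$
Also, by Chebyshev's inequality, each pair of vertices lies in $T$ with probability $(1-O(1/q))(q/N)^2$.

Take $O(N^2/\delta^2)$ independent copies of $T$, and consider the quantities
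$$(N/q)^2\mathrm{maxcut}(G[T]),\qquad(N/q)^2\sum_{\{i,j\}\subseteq T}a_{ij},$$
for all graphs $G$ and all 0/1 vectors $a$. They lie in $[0,8N^2]$. By Hoeffding's inequality and a union bound, we can fix the copies so that all their empirical means are within $\delta N^2$ of their expectations. By convexity, the second estimate extends to all $a$ with entries in $[0,1]$.

The program requires that $0\le X\le1$, and that $X$ restricted to each copy of $T$ be a convex combination of cuts. This takes at most $2^{4q}$ inequalities per copy. For feasible $X$, let $a_{ij}=X_{ij}$ on the edges of $G$ and $a_{ij}=0$ elsewhere. On each copy, the second quantity is at most the first. Averaging gives
$$\sum_{ij\in E}X_{ij}\le\mathrm{maxcut}(G)+O(\delta)N^2.$$
Since $\mathrm{maxcut}(G)\ge dN^2/8$, the claim follows for small enough $c$. ∎

## 6 Conclusion

For $d\le1/2$, the three hierarchies converge on graphs of density $d$ at the same worst-case rate, up to a constant factor. For fixed $d$, no other linear or semidefinite formulation improves the exponent $1/\epsilon^2$.

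We have not determined the dependence on $d$ for formulations of size $f(\epsilon,d)\,N^{O(1)}$. Theorem 4.1 and Proposition 5.2 differ by a factor $1/d$ in the exponent. It would also be interesting to know whether a linear lower bound on the Lasserre level holds for uniformly random graphs, in place of the structured graphs used here.

## A Proof of Lemma 2.1

We first compare $\varphi$ with the sign function. It is odd and bounded by 1 in absolute value. For $0\le t\le\pi/(2\omega)$, Hoeffding's inequality and $\sin(\omega t)\ge2\omega t/\pi$ give
$$t(1-\varphi(t))\le2t\exp(-2R\omega^2t^2/\pi^2)\le\frac2{\omega\sqrt R}\le2\omega.$$
For larger $t$, we have $t(1-\varphi(t))\le2t\le2\omega t^2$. Hence, for all real $t$,
$$0\le|t|-t\varphi(t)\le2\omega(1+t^2).\tag{A.1}$$

Let $g$ be uniform in $\{\pm1\}^\Delta$. The Berry-Esseen theorem in the $L_1$ distance [11] gives, for every $z\in\mathbf R^\Delta$,
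$$\Big|\mathbf E|\langle g,z\rangle|-\sqrt{2/\pi}\,\|z\|_2\Big|\le C\|z\|_\infty.\tag{A.2}$$

Choose the $K\Delta$ rows of $\Gamma$ as independent copies of $g$. Property (a) holds with probability at least $0.9$, with a constant depending on $K$ [25, Section 4.4].

For (b) and (c), fix $x,w\in\{\pm1\}^\Delta$ and consider
$$F_1=\|\Gamma(x+\beta w)\|_1,\qquad F_2=\langle\varphi(\Gamma x/\sqrt\Delta),\Gamma w\rangle.$$
Using $\sqrt{1+u}\le1+u/2$, we have
$$\|x+\beta w\|_2\le\frac{\Delta+\beta\langle x,w\rangle+\beta^2\Delta/2}{\sqrt\Delta}.$$
So (A.2) gives, for $\Delta\ge\Delta_0$,
$$\mathbf EF_1\le\kappa\big(\Delta+\beta\langle x,w\rangle+3\beta^2\Delta/4\big).$$

Next, let $S=\langle g,x\rangle/\sqrt\Delta$. By symmetry, $\mathbf E[\varphi(S)g_ix_i]=\mathbf E[S\varphi(S)]/\sqrt\Delta$ for every $i$. Hence
$$\mathbf EF_2=K\sqrt\Delta\;\mathbf E[S\varphi(S)]\,\langle x,w\rangle.$$
By (A.1) and (A.2), $\mathbf E[S\varphi(S)]$ differs from $\sqrt{2/\pi}$ by at most $\beta^2/10+C/\sqrt\Delta$. This is at most $\beta^2/6$ for $\Delta\ge\Delta_0$. Therefore
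$$|\mathbf EF_2-\kappa\langle x,w\rangle|\le\kappa\beta^2\Delta/4.$$

Each of $F_1,F_2$ is a sum of $K\Delta$ independent variables with subgaussian norm $O(\sqrt\Delta)$. Each therefore deviates from its mean by more than $\kappa\beta^2\Delta/4$ with probability at most $2\exp(-c\beta^4K\Delta)$ [25, Section 2.6]. For a large enough absolute constant $K$, a union bound shows that, with probability at least $0.9$, no such deviation occurs for any of the $4^\Delta$ pairs $(x,w)$.

This proves (b) for $w\in\{\pm1\}^\Delta$. It extends to $w\in[-1,1]^\Delta$ because the left side of (b) is convex in $w$ and the right side is affine. We also obtain
$$\big\langle\Gamma^T\varphi(\Gamma x/\sqrt\Delta)-\kappa x,\,w\big\rangle\le\kappa\beta^2\Delta/2$$
for every sign vector $w$. Maximizing over $w$ gives (c). ∎

## B Proof of Lemma 2.2

Introduce an extra variable, with index 0, that occurs in every equation. For each variable $u$ occurring in $k_u\ge1$ equations, create $k_u$ coordinates, and let $\bar x_u$ be their average. This uses $4m$ coordinates. For each equation $e$ with scope $(u,v,w)$ and each $s\in\{\pm1\}^3$, create a coordinate $t_{e,s}$ and put
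$$\lambda_{e,s}=\bar x_0+s_1\bar x_u+s_2\bar x_v+s_3\bar x_w.$$
This uses $8m$ more coordinates. The remaining $n-12m$ coordinates are unused. Define
$$F_\rho=\sum_e\ \sum_{s:\,s_1s_2s_3=-\rho_e}t_{e,s}\,\lambda_{e,s}.$$
The coefficients of the monomials containing any given coordinate have absolute sum at most 4. So the symmetric matrix $B_\rho$ with zero diagonal and quadratic form $F_\rho/2$ is admissible.

Suppose that all the averages $\bar x_u$ are signs. We claim that
$$\sum_{s:\,s_1s_2s_3=-\rho_e}|\lambda_{e,s}|=6+2\rho_e\,\bar x_0\bar x_u\bar x_v\bar x_w.\tag{B.1}$$
If $\rho_e\bar x_0\bar x_u\bar x_v\bar x_w=1$, each of the four numbers $\lambda_{e,s}$ is a sum of four signs with product $-1$. Each is then $\pm2$, and the left side is 8. Otherwise, each is $0$ or $\pm4$. The four vectors $(1,s)$ are orthogonal, so the squares of the $\lambda_{e,s}$ sum to 16. Exactly one of them is then nonzero, and the left side is 4. This proves (B.1).

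Define $x(\xi)$ as follows. Give the value 1 to the copies of variable 0 and to the unused coordinates. Give the value $\xi_u$ to the copies of $u$. Set $t_{e,s}=\mathrm{sign}(\lambda_{e,s})$, with $\mathrm{sign}(0)=1$. This map does not depend on $\rho$, and each of its coordinates depends on at most three variables. By (B.1),
$$F_\rho(x(\xi))/2=2m+2\,\mathrm{sat}_\rho(\xi).$$

Conversely, once the $t_{e,s}$ are fixed, $F_\rho$ is linear in the averages $\bar x_u\in[-1,1]$. Its maximum is therefore attained when all the averages are signs. Applying (B.1) with $\xi_u=\bar x_0\bar x_u$ gives the formula for $\mathrm{opt}(B_\rho)$. ∎
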